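# Covert Communication under Weak Gaussian Interference: The Capacity Region against a Strong Warden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian interference channel shared by a covert and a non-covert user. The interference is weak, so the covert user's receiver may be unable to decode the non-covert message. The warden knows this message, its divergence must vanish, and the secret key is not rate-limited. We determine the capacity region whenever the warden's signal-to-noise ratio for the covert signal is at least $\max\{1,5/\mathsf{SNR}\}$ times that of the intended receiver, where $\mathsf{SNR}$ refers to the non-covert link. The region is attained by Han–Kobayashi rate splitting with Gaussian codebooks at the non-covert user, multiplexed over at most three phases. The converse holds for arbitrary codes and rests on a form of Stam's inequality with a remainder term. We also prove that the Gaussian scheme is strictly suboptimal against a sufficiently weak warden, and for two covert users with unequal warden-to-receiver gain ratios.

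## I. Introduction

A transmitter that must stay undetected can typically send only on the order of $\sqrt n$ bits in $n$ channel uses [4]–[6]. Bounhar, Sarkiss, and Wigger [1]–[3] characterized how such transmitters share a discrete memoryless channel with a non-covert user. Their receivers decode the non-covert message first, a step that [1] singles out as important. Even in their interference channel [3], both receivers must recover this message. Likewise, [8] assumes that the covert receiver can remove the public signal. When all users are covert, treating interference as noise is optimal [7].

This paper treats the case where the non-covert message is meant for another receiver and is too weak at the covert receiver to be decoded at full rate. The structure of the interfering code then matters, as it does in the ordinary Gaussian interference channel. The capacity region of that channel is unknown in general, and Han–Kobayashi coding [9] with Gaussian inputs and power control [10] is not always optimal for it [15].

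We show that with one covert user and a strong warden the problem has a single-letter solution. For example, suppose that the non-covert link has a signal-to-noise ratio of at least 5 (about 7 dB). Theorem 2 then gives the whole capacity region, for every level of weak interference, against every warden that hears the covert user at least as well as the intended receiver does. As in [1], the warden knows the non-covert message and its divergence must vanish. Unlike [1], we do not restrict the key rate. Theorem 3 shows that the formula fails against a sufficiently weak warden. It also fails for two covert users, however strong the warden, unless their gain ratios agree.

The closest converse results are the following. Polyanskiy and Wu [11] obtained the corner points of the ordinary channel by a transportation argument. Bustin and Shamai [12] determined the tradeoff between the rate of a code and its mean-square error at a weaker receiver. Their result measures the harm done to a weak white Gaussian signal, but a covert user may also send strong or correlated pulses that exploit non-Gaussian features of the interference. We bound the benefit of all such signals by a variance, as Bouette, Luzzi, and Wang [16] did for memoryless noise. The main step is then to show that the non-Gaussian part of this variance costs the non-covert user at least as much rate as obtaining the same benefit from multiplexed Gaussian codes.

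## II. Notation

Logarithms are natural. We write $\mathbb D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $h(\cdot)$ for differential entropy. Bold letters denote vectors in $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, and $\|\mathbf X\|^2=\mathbb E|\mathbf X|^2$. The variables $N,N',N_3,N_Z$ are standard Gaussian, and $(\mathbf B_u)_{0\le u\le1}$ is a standard Brownian motion in $\mathbb R^n$. All of them are independent of the channel inputs.

We use two groups of standard facts. First, a square-integrable $G(\mathbf B_1)$ is the orthogonal sum of its Hermite components $G^{(k)}$ of degrees $k\ge0$, and
$$\big\|\mathbb E[G(\mathbf B_1)\mid \mathbf B_u]\big\|^2=\sum_{k\ge0}u^k\|G^{(k)}\|^2. \tag{1}$$
If $G$ is smooth with polynomially bounded gradient, the component of degree $k-1$ of $\nabla G$ has squared norm $k\|G^{(k)}\|^2$ [19].

Second, let $\mathbf A_u$ be the sum of $\mathbf B_u$ and an independent bounded vector, and let $e^{-\phi_u}$ be its density. For $0<u\le1$, the score $\boldsymbol\psi_u=\nabla\phi_u(\mathbf A_u)$ satisfies [17]
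$$\boldsymbol\psi_u=\frac{\mathbb E[\mathbf B_u\mid \mathbf A_u]}{u},\qquad \mathbb E[\boldsymbol\psi_u\mid\mathbf A_1]=\boldsymbol\psi_1,\qquad \frac{d}{du}h(\mathbf A_u)=\frac12\|\boldsymbol\psi_u\|^2. \tag{2}$$

## III. Problem Statement

There are $L\in\{1,2\}$ covert users, indexed by $\ell$, who send to a covert receiver. If $L=1$, User 2 is absent and $X_2=0$. The non-covert User 3 sends to its own Receiver 3. The covert receiver, Receiver 3, and the warden observe the memoryless outputs
$$\begin{aligned}Y&=X_1+X_2+X_3+N,\\ Y_3&=b_1X_1+b_2X_2+X_3+\sigma N_3,\\ Z&=g_1X_1+g_2X_2+g_3X_3+N_Z.\end{aligned} \tag{3}$$
The coefficients are real and $g_\ell\ne0$ for each covert user. Any real Gaussian network of this shape with nonzero gains can be rescaled to the form (3). Then $g_\ell^2$ is the ratio between the signal-to-noise ratios of User $\ell$ at the warden and at the covert receiver.

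The messages $W_\ell,W_3$ and the keys $S_\ell$ are independent and uniform over finite sets of sizes $\mathsf M_\ell,\mathsf M_3$, and $\mathsf K_\ell$. The key $S_\ell$ is shared by User $\ell$ and the covert receiver, and its size is unrestricted.

*Under $\mathcal H=0$:* The covert users send zeros. User 3 sends a codeword $x_3^n(W_3)$ with $|x_3^n(W_3)|^2\le n\mathsf P$, where $\mathsf P>0$.

*Under $\mathcal H=1$:* Covert User $\ell$ sends $x_\ell^n(W_\ell,S_\ell)\in\mathbb R^n$. User 3 acts as before.

Receiver 3 knows neither $\mathcal H$ nor the keys, and decodes $W_3$. The covert receiver knows $\mathcal H$ and, under $\mathcal H=1$, decodes the covert messages. It need not decode $W_3$. Let $P_{e,\mathcal H}$ be the probability that some required message is decoded incorrectly.

The warden is given $W_3$ and can subtract User 3's signal. Fix any sequence with $\delta_n\to0$ and $n\delta_n\to\infty$. For every value of $W_3$, the covertness constraint reads
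$$\mathbb D\big(P_{g_1X_1^n+g_2X_2^n+N_Z^n}\,\big\|\,P_{N_Z^n}\big)\le\delta_n . \tag{4}$$
A non-negative tuple $((r_\ell),R_3)$ is achievable if there are codes that satisfy (4) for large $n$, have $P_{e,0},P_{e,1}\to0$, and have
$$\liminf_{n\to\infty}\frac{\log \mathsf M_\ell}{\sqrt{n\delta_n}}\ge r_\ell,\qquad \liminf_{n\to\infty}\frac{\log\mathsf M_3}{n}\ge R_3. \tag{5}$$
The capacity region $\mathcal C$ is the closure of the set of achievable tuples.

If $\sigma\ge1$, the covert receiver can decode whatever Receiver 3 decodes, and the interference costs nothing. We therefore assume *weak interference*, $0<\sigma<1$, throughout. Define
$$\lambda=1-\sigma^2,\qquad \mathsf{SNR}=\frac{\mathsf P}{\sigma^2},\qquad \mathsf C_0=\tfrac12\log(1+\mathsf P),\qquad \mathsf C=\tfrac12\log(1+\mathsf{SNR}).$$

## IV. Coding Scheme, Main Results, and Numerical Examples

### A. Coding Scheme

The scheme combines the multiplexing of [1] with the rate splitting of [9].

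*Code construction:* The parameters are:

- a distribution $P_T$ on a finite set of phases;
- powers $0\le q_t\le p_t$ with $\mathbb E[p_T]\le\mathsf P$;
- positive shares $\alpha_\ell$ that sum to one, and an amplitude $\zeta>0$;
- a sequence $\omega_n$ of order $\sqrt{\delta_n/n}$.

Phase $t$ occupies about $nP_T(t)$ channel uses and carries its own independent part of each message and key. For this phase, User 3 has two codebooks. The common codebook has i.i.d. entries distributed as $U_t\sim\mathcal N(0,p_t-q_t)$. The private codebook has i.i.d. entries distributed as $V_t\sim\mathcal N(0,q_t)$.

The codebook of covert User $\ell$ is indexed by message and key and also has i.i.d. entries. An entry is a copy of a pulse $\Xi_\ell$ with probability $\rho_{\ell,t}\omega_n$, and is zero otherwise. We take
$$\Xi_\ell=\pm\frac{\zeta}{g_\ell}\ \text{ with equal probabilities},\qquad \rho_{\ell,t}=\frac{\alpha_\ell}{\zeta^2(1+q_t)}. \tag{6}$$

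*Encoding:* User 3 sends the sum of its common and private codewords. Under $\mathcal H=1$, each covert user sends the codeword selected by its message and key.

*Decoding:* In each phase:

1. Both receivers decode the common codeword and subtract it.
2. Receiver 3 decodes the private codeword.
3. Let $\tilde Y_i$ be the covert receiver's remaining signal, and let $\Gamma_t$ be the density of $V_t+N$. For each covert user, this receiver looks for the unique codeword with the correct key for which $\sum_i\log\big(\Gamma_t(\tilde Y_i-x_i)/\Gamma_t(\tilde Y_i)\big)$ exceeds a threshold.

### B. Generalization of the Coding Scheme

More generally, we allow:

- any independent zero-mean $U_t,V_t$ with finite fourth moments and $\mathbb E[U_T^2+V_T^2]\le\mathsf P$;
- any pulses $\Xi_\ell$ that take finitely many nonzero values;
- any $\rho_{\ell,t}>0$.

Define
$$D_t(x)=\mathbb D(P_{V_t+N+x}\|P_{V_t+N}),\qquad \chi_t^2=\sum_{k\ge1}\frac1{k!}\Big(\sum_\ell\rho_{\ell,t}\,g_\ell^k\,\mathbb E[\Xi_\ell^k]\Big)^2 . \tag{7}$$

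### C. Main Results

**Theorem 1.** *For all parameters allowed in Section IV-B, the region $\mathcal C$ contains the tuple*
$$r_\ell=\sqrt2\,\frac{\mathbb E[\rho_{\ell,T}D_T(\Xi_\ell)]}{\sqrt{\mathbb E[\chi_T^2]}},\qquad R_3=\sum_tP_T(t)\big[I(U_t;U_t+V_t+N)+I(V_t;V_t+\sigma N)\big].$$
*Keys of $O(\sqrt{n\delta_n}+\log n)$ nats suffice to approach it.*

*Proof:* See Section VI-A. ∎

With Gaussian layers, User 3 obtains in a phase with powers $(p,q)$ the rate
$$\mathsf R(p,q)=\frac12\log\frac{1+p}{1+q}+\frac12\log\Big(1+\frac q{\sigma^2}\Big)=\frac12\log\frac{1+p}{\sigma^2}+\frac12\log\Big(1-\frac{\lambda}{1+q}\Big). \tag{8}$$
For $0\le R\le\mathsf C$, let
$$\mathsf F(R)=\max\Big\{\mathbb E\big[(1+q_T)^{-2}\big]:\ 0\le q_T\le p_T,\ \ \mathbb E[p_T]\le\mathsf P,\ \ \mathbb E[\mathsf R(p_T,q_T)]\ge R\Big\}, \tag{9}$$
where the maximum is also over $P_T$. Section V-D shows that it is attained, with at most three phases. The *Gaussian region* $\mathcal G$ consists of the non-negative tuples with
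$$R_3\le\mathsf C,\qquad \sum_\ell g_\ell^2\,r_\ell\le\sqrt{\mathsf F(R_3)}. \tag{10}$$

This is exactly what Theorem 1 gives with Gaussian layers, for which $D_t(x)=x^2/(2(1+q_t))$. Under (6), we have $\chi_t^2=(\cosh\zeta^2-1)/(\zeta^4(1+q_t)^2)$. Letting $\zeta\to0$ gives $g_\ell^2r_\ell\to\alpha_\ell\sqrt{\mathbb E[(1+q_T)^{-2}]}$, and hence
$$\mathcal G\subseteq\mathcal C. \tag{11}$$
Other pulses do no better with Gaussian layers: keep only the term $k=2$ in (7) and apply the Cauchy–Schwarz inequality.

**Theorem 2.** *Let $L=1$, or let $L=2$ and $g_1=g_2$. Put $\theta=1/g_1^2$. Suppose that $\theta\le1$ and that*
$$\lambda\ge\theta/2\qquad\text{or}\qquad \mathsf P\ge2\theta+\lambda. \tag{12}$$
*Then $\mathcal C=\mathcal G$. The conditions on $\theta$ hold in particular if $g_1^2\ge\max\{1,5/\mathsf{SNR}\}$.*

*Proof:* Achievability is (11), and the converse is proved in Section V. For the last sentence, suppose that $\mathsf{SNR}\ge5\theta$ and $\lambda<\theta/2\le1/2$. Then $\mathsf P=(1-\lambda)\mathsf{SNR}>5\theta/2>2\theta+\lambda$. ∎

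The next theorem shows that the equality $g_1=g_2$ and some lower bound on the warden's strength are both needed.

**Theorem 3.** *Fix $R_3\in(\mathsf C_0,\mathsf C)$. In each of the following cases, $\mathcal C$ contains a tuple with this $R_3$ that lies outside $\mathcal G$:*

*(a) $L=2$ and $g_1\ne g_2$;*

*(b) $L=1$ and $|g_1|$ is sufficiently small, depending on $\mathsf P$, $\sigma$, and $R_3$.*

*Proof:* See Section VI-B. ∎

### D. Numerical Examples

Let $L=1$ and $g_1=1$, and assume (12). For $R_3\le\mathsf C_0$, the covert user attains its interference-free rate $r_1=1$. At $R_3=\mathsf C$, the constraints in (9) force $p_T=q_T=\mathsf P$. Treating the interference as noise is then optimal and gives $r_1=1/(1+\mathsf P)$.

Between these points, a single phase traces the curve
$$R_3=\tfrac12\log\frac{1+\mathsf P}{\sigma^2}+\tfrac12\log(1-\lambda\sqrt y),\qquad y=r_1^2=(1+q)^{-2}.$$
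Its slope is $-\lambda/\big(4\sqrt y\,(1-\lambda\sqrt y)\big)$. The curve is therefore strictly convex where $\lambda\sqrt y<1/2$ and concave beyond.

*Multiplexing can be necessary.* By this convexity, two phases strictly improve on every single-phase point with $0<q<\mathsf P$ and $1+q>2\lambda$. For $\mathsf P=9$, $\sigma^2=1/2$, and $R_3=\frac14\log190$, we obtain:

| Scheme | $r_1$ |
|---|---|
| One phase, reduced power, no common layer | 0.135 |
| One phase, best rate splitting | 0.622 |
| Two equal phases with $(p,q)=(9,0)$ and $(9,9)$ | 0.711 |

*One phase with rate splitting can be optimal.* If $c=\lambda\sqrt y\ge3/4$, then $c/(2(1-c))\ge-\log(1-c)$. This says that the tangent at $y$ lies above the curve at $0$, and hence everywhere. Together with the concavity of $\log(1+p)$, it shows that one phase attains (9). For $\mathsf P=9$ and $\sigma^2=0.1$, the boundary of $\mathcal C$ is thus exactly $r_1=(100-e^{2R_3})/90$ for $10\le e^{2R_3}\le25$.

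## V. Proof of Converse to Theorem 2

Fix a sequence of codes that achieves $((r_\ell),R_3)$, and put $\eta=2\theta/3\le2/3$. Let $\mathbf X=X_1^n+X_2^n$ be the covert signal under $\mathcal H=1$. Let $\mathbf X_3=x_3^n(W_3)$ and $\mathbf A_u=\mathbf X_3+\mathbf B_u$, with $\phi_u$ and $\boldsymbol\psi_u$ as in Section II. Constraint (4) becomes
$$\mathbb D(P_{\mathbf X+\mathbf B_\theta}\|P_{\mathbf B_\theta})\le\delta_n. \tag{13}$$

Brownian motion is rotation invariant, so we may work in an orthonormal basis that diagonalizes $\mathbb E[\boldsymbol\psi_1\boldsymbol\psi_1^{\mathsf T}]$. In this basis, define
$$\pi_i=\mathbb E[X_{3,i}^2],\qquad J_i(s)=\mathbb E[\psi_{1-s,i}^2],\qquad J_i=J_i(0).$$
Then $\sum_i\pi_i\le n\mathsf P$. By (2), $\psi_{1,i}$ is a conditional expectation of $B_{1,i}$, and $\mathbb E[\psi_{u,i}A_{u,i}]=1$. The Cauchy–Schwarz and Jensen inequalities give
$$\frac1{1+\pi_i}\le J_i\le1. \tag{14}$$

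Let $\mathbf f=\mathbb E[\boldsymbol\psi_1\mid\mathbf B_1]$. It has mean zero, and $\mathbb E[\mathbf f\,\mathbf B_1^{\mathsf T}]=\mathbb E[\boldsymbol\psi_1\boldsymbol\psi_1^{\mathsf T}]$. The linear part of $f_i$ is therefore $J_iB_{1,i}$. Put
$$a_i=\|f_i\|^2-J_i^2,\qquad v_n=\frac1n\sum_{i=1}^n\big(J_i^2+\eta a_i\big). \tag{15}$$
Thus $a_i$ is the squared norm of the part of $f_i$ of degree at least two. It would vanish if $\mathbf X_3$ were Gaussian.

### A. The Covert Rate

**Lemma 1.** $\sum_\ell r_\ell\le\theta\liminf_{n\to\infty}\sqrt{v_n}$.

*Proof:* Let $G_u(\mathbf y)=\mathbb E[\phi_1(\mathbf y+\mathbf X_3+\mathbf B_1-\mathbf B_u)]$. We use Fano's inequality, data processing, and the fact that entropy is at most cross-entropy:
$$\begin{aligned}(1-P_{e,1})\sum_\ell\log\mathsf M_\ell-\log2&\le h(\mathbf X+\mathbf A_1)-h(\mathbf A_1)\\&\le\mathbb E[\phi_1(\mathbf X+\mathbf A_1)]-\mathbb E[\phi_1(\mathbf A_1)]\\&=\mathbb E[G_\theta(\mathbf X+\mathbf B_\theta)]-\mathbb E[G_\theta(\mathbf B_\theta)].\end{aligned} \tag{16}$$

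Let $H=\big(G_\theta(\mathbf B_\theta)-\mathbb E[G_\theta(\mathbf B_\theta)]\big)/\sqrt n$. We first bound its variance. Since $\nabla G_1(\mathbf B_1)=\mathbf f$, the Hermite components of $G_1$ satisfy
$$G_1^{(1)}=0,\qquad 2\|G_1^{(2)}\|^2=\sum_iJ_i^2,\qquad \sum_{k\ge3}k\|G_1^{(k)}\|^2=\sum_ia_i.$$
Also $G_\theta(\mathbf B_\theta)=\mathbb E[G_1(\mathbf B_1)\mid\mathbf B_\theta]$. By (1) and $\theta\le1$,
$$2\,\mathbb E[H^2]=\frac2n\sum_{k\ge2}\theta^k\|G_1^{(k)}\|^2\le\theta^2v_n .$$

Next we bound the tails of $H$. By (2), $\nabla\phi_1(\mathbf y)=\mathbf y-\mathbb E[\mathbf X_3\mid\mathbf A_1=\mathbf y]$. Since $|\mathbf X_3|\le\sqrt{n\mathsf P}$, the function $G_\theta(\mathbf y)-|\mathbf y|^2/2$ is $2\sqrt{n\mathsf P}$-Lipschitz. So $H$ is the sum of $(|\mathbf B_\theta|^2-n\theta)/(2\sqrt n)$ and a centered $2\sqrt{\mathsf P}$-Lipschitz function of $\mathbf B_\theta$.

The chi-square moment generating function and Gaussian concentration [20] give $\mathbb E[e^{c_1|H|}]\le c_2$, with positive constants that depend only on $\mathsf P$. By Taylor expansion, there is a further such constant $c_3$ with
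$$\log\mathbb E[e^{\nu H}]\le\frac{\nu^2\theta^2v_n}{4}+c_3\nu^3,\qquad 0<\nu\le c_1/2 .$$

Now apply the Donsker–Varadhan inequality $\mathbb E_Q[G]\le\mathbb D(Q\|P)+\log\mathbb E_P[e^G]$ to the two laws in (13). It shows that the last line of (16) is at most
$$\sqrt n\Big(\frac{\delta_n}{\nu}+\frac{\nu\theta^2v_n}{4}+c_3\nu^2\Big).$$
By (14) and Jensen's inequality, $v_n\ge(1+\mathsf P)^{-2}$. The choice $\nu=2\sqrt{\delta_n}/(\theta\sqrt{v_n})$ therefore tends to zero. It gives the bound $\theta\sqrt{n\delta_nv_n}+O(\delta_n\sqrt n)$. Dividing by $\sqrt{n\delta_n}$ proves the lemma. ∎

### B. Stam's Inequality with a Remainder

Fix a coordinate $i$, and write $J$, $J(s)$, $a$ for $J_i$, $J_i(s)$, $a_i$. Fix any $p\ge\pi_i$ and put $j=1/(1+p)$, so that $j\le J\le1$.

**Lemma 2.** *Let $0<s<1$ and $d=(J-j)/(1-sj)$. Then*
$$s(2-s)\,a\le(1-sJ)\,d, \tag{17}$$
*and for every real $w$,*
$$J(s)\ge\frac j{1-sj}+2wd-w^2\big[(1-sJ)\,d-s(2-s)\,a\big]. \tag{18}$$

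Letting $p\to\infty$ and optimizing $w$ gives $1/J\ge1/J(s)+s+s(2-s)a/J^2$. Without its last term, this is Stam's inequality for an added Gaussian of variance $s$. The proof uses projections of the score, in the tradition of [17], [18].

*Proof:* Put $u=1-s$, $\psi=\psi_{1,i}$, and $m=\mathbb E[\psi\mid\mathbf X_3,\mathbf B_u]$. The vectors $\mathbf X_3$, $\mathbf B_u$, and $\mathbf B_1-\mathbf B_u$ are independent, so
$$\mathbb E[\psi-m\mid\mathbf B_u,\mathbf B_1]=f_i-\mathbb E[f_i\mid\mathbf B_u].$$
Conditioning does not increase the norm. With (1), we get
$$J-\|m\|^2=\|\psi-m\|^2\ge\sum_{k\ge1}(1-u^k)\|f_i^{(k)}\|^2\ge sJ^2+s(2-s)a. \tag{19}$$

Let $A$ be $A_{u,i}$ plus an independent centered Gaussian variable of variance $p-\pi_i$. Then
$$\|A\|^2=p+u=\frac{1-sj}{j},\qquad \mathbb E[\psi_{u,i}A]=1,\qquad \mathbb E[m\,\psi_{u,i}]=J,\qquad \mathbb E[mA]=1-sJ .$$
The third identity holds because $\mathbb E[m\,\psi_{u,i}]=\mathbb E[\psi\,\psi_{u,i}]$, which equals $\|\psi\|^2$ by (2). For the fourth, write
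$$\mathbb E[mA]=\mathbb E[\psi A_{1,i}]-\mathbb E[\psi\,(B_{1,i}-B_{u,i})]$$
and use $\mathbb E[\mathbf B_1-\mathbf B_u\mid\mathbf X_3,\mathbf B_1]=s\mathbf B_1$.

Let $\bar\psi$ and $\bar m$ be the components of $\psi_{u,i}$ and $m$ orthogonal to $A$. The four identities and (19) give
$$\|\bar\psi\|^2=J(s)-\frac j{1-sj},\qquad \mathbb E[\bar\psi\,\bar m]=J-\frac{j(1-sJ)}{1-sj}=d,$$
$$\|\bar m\|^2\le J(1-sJ)-s(2-s)a-\frac{j(1-sJ)^2}{1-sj}=(1-sJ)\,d-s(2-s)\,a .$$
Now (17) follows from $\|\bar m\|^2\ge0$, and (18) from $\|\bar\psi-w\bar m\|^2\ge0$. ∎

### C. Replacing a Coordinate by Two Gaussian Phases

A Gaussian private layer of power $q$ has $J=1/(1+q)$, $a=0$, and $J(s)=J/(1-sJ)$. The next lemma shows that a mixture of two such layers serves both users at least as well as the given coordinate.

**Lemma 3.** *Suppose that $1-j\ge\eta$ or $\lambda\ge\theta/2$. Then there is a random variable $\tilde J\in[j,1]$, taking at most two values, such that*
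$$\mathbb E[\tilde J^2]\ge J^2+\eta a,\qquad \int_0^\lambda J(s)\,ds\ge-\mathbb E[\log(1-\lambda\tilde J)]. \tag{20}$$

*Proof:* If $J=j$, then $a=0$ by (17). We take $\tilde J=j$ and integrate (18) with $w=0$.

Otherwise, let $\Delta=J-j>0$. Letting $s\to1$ in (17) gives
$$(1-j)\,a\le(1-J)\,\Delta. \tag{21}$$
We will choose $\beta,\mu\ge0$ with
$$\mu+\beta\Delta\le1-j,\qquad \mu+2\beta J\ge\eta. \tag{22}$$
Given these numbers, put
$$\kappa=1+\frac{\beta a}{\Delta},\qquad x=J+\frac{(\mu+\beta\Delta)\,a}{\Delta}=j+\kappa\Delta+\frac{\mu a}{\Delta}.$$
By (21) and (22), $x\le1$. Let $\tilde J=x$ with probability $\kappa\Delta/(x-j)$, and $\tilde J=j$ otherwise. Its mean is $J+\beta a$ and its variance is $\kappa\mu a$. The first inequality in (20) thus follows from (22).

For the second inequality, take $w=\kappa/(1-sx)$. Direct substitution gives
$$\mathbb E\Big[\frac{\tilde J}{1-s\tilde J}\Big]=\frac j{1-sj}+wd,\qquad \Big(1-sJ-\frac1w\Big)d=\frac a\kappa\Big(\beta+\frac{s\mu}{1-sj}\Big).$$
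Since $\kappa\ge1$, inequality (18) implies
$$J(s)-\mathbb E\Big[\frac{\tilde J}{1-s\tilde J}\Big]\ge a\,w^2\Lambda(s),\qquad \Lambda(s)=s(2-s)-\beta-\frac{s\mu}{1-sj}. \tag{23}$$

It remains to arrange that $\int_0^\lambda w^2\Lambda\,ds\ge0$. The weight $w^2$ increases with $s$. It therefore suffices to find $\Lambda_0\le\Lambda$ that is non-positive on some $[0,s_0]$, non-negative on $[s_0,\lambda]$, and has $\int_0^\lambda\Lambda_0\,ds\ge0$. Indeed, then $w(s)^2\Lambda_0(s)\ge w(s_0)^2\Lambda_0(s)$ on $[0,\lambda]$.

Because $\mu\le1-j$, we always have
$$\Lambda(s)\ge s(1-s)\Big(1+\frac j{1-sj}\Big)-\beta\ge(1+j)\,s(1-s)-\beta. \tag{24}$$
The following three cases cover the hypothesis of the lemma.

*Case 1: $1-j\ge\eta$.* Take $\beta=0$ and $\mu=1-j$. Then (22) holds, and $\Lambda\ge0$ by (24).

*Case 2: $\theta/2\le\lambda\le3/4$.* Take $\beta=(1+j)\eta/4$ and $\mu=1-j-\beta\Delta$. Here $\mu\ge0$, since $\beta\le1/3$ and $\Delta\le1-j$. Condition (22) holds because
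$$\mu+2\beta J\ge1-j+2\beta j=\eta+(1-j)\Big(1-\frac{\eta(2+j)}2\Big)\ge\eta .$$
By (24), we may take $\Lambda_0(s)=(1+j)\big(s(1-s)-\theta/6\big)$. This function is concave, negative at $0$, and positive at $3/4$. Its mean on $[0,\lambda]$ is $(1+j)(\lambda/2-\lambda^2/3-\theta/6)$. That expression is concave in $\lambda$ and non-negative at $\lambda=\theta/2$ and at $\lambda=1$, hence also in between.

*Case 3: $\lambda>3/4$ and $1-j<\eta$.* Take $\beta=1/3$ and $\mu=2(1-j)/3$, which satisfy (22). Since $j>1/3$, we have $(1-j)/(1-sj)\le2/(3-s)$. We may therefore take
$$\Lambda_0(s)=s(2-s)-\frac13-\frac{4s}{3(3-s)}=\frac{(1-s)(4s-s^2-1)}{3-s}.$$
On $[0,1)$, this function changes sign only at $2-\sqrt3$, from negative to positive. On $[0,3/4]$, we have $4s/(3(3-s))\le16s/27$, so the mean of $\Lambda_0$ there is at least $\frac9{16}-\frac13-\frac29=\frac1{144}$. Its integral over $[0,\lambda]$ is thus positive.

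In each case, integrating (23) over $[0,\lambda]$ completes the proof. ∎

### D. Levelling the Powers

We will apply Lemma 3 with $p$ possibly larger than $\pi_i$. The resulting private power may then exceed the total power of its phase. The next lemma repairs this. In it, $\mathsf R(p,q)$ is defined by (8) also for $q>p$.

**Lemma 4.** *Let $p_T,q_T\ge0$ satisfy $\mathbb E[p_T]\le\mathsf P$ and $q_T\le\max\{p_T,\mathsf P-\lambda\}$. Then there are $p_T',q_T'$ with*
$$0\le q_T'\le p_T'\le\mathsf P+1,\qquad q_T'\le q_T,\qquad \mathbb E[p_T']=\mathsf P,\qquad \mathbb E[\mathsf R(p_T',q_T')]\ge\mathbb E[\mathsf R(p_T,q_T)].$$

*Proof:* By (8), $\mathsf R$ is the sum of an increasing function of $p$ and an increasing function of $q$. After increasing $p_T$, we may assume that $\mathbb E[p_T]=\mathsf P$.

Let $p_t'$ be the point of $[c,c+\lambda]$ nearest to $p_t$. By continuity, some $c\in[\mathsf P-\lambda,\mathsf P]$ gives $\mathbb E[p_T']=\mathsf P$. Put $q_t'=\min\{q_t,c+\lambda\}$. Since $q_t\le\max\{p_t,c\}$, we have $q_t'\le p_t'$. We claim that
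$$\mathsf R(p_t',q_t')-\mathsf R(p_t,q_t)\ge\frac{p_t'-p_t}{2(1+c)}. \tag{25}$$
If $p_t\le c+\lambda$, then $q_t'=q_t$, and (25) follows from the concavity of the logarithm. If $p_t>c+\lambda$, then $q_t\le p_t$, and the loss in rate is at most
$$\mathsf R(p_t,p_t)-\mathsf R(p_t',p_t')=\frac12\log\frac{\sigma^2+p_t}{\sigma^2+c+\lambda}\le\frac{p_t-p_t'}{2(1+c)}.$$
Averaging (25) proves the lemma. ∎

Let $\mathcal K$ be the convex hull of the points $\big(p,\mathsf R(p,q),(1+q)^{-2}\big)$ with $0\le q\le p\le\mathsf P+1$. By Lemma 4, the optimization (9) can be carried out over the compact set $\mathcal K$. Its maximum is therefore attained, and $\mathcal G$ is closed. The set generating $\mathcal K$ is a compact connected subset of $\mathbb R^3$, so three phases suffice by the Fenchel–Eggleston–Carathéodory theorem [21].

### E. Completing the Proof

For each coordinate $i$, take $p=\max\{\pi_i,\mathsf P-\lambda\}$. If the second condition in (12) holds, then $1-j\ge2\theta/(1+2\theta)\ge\eta$. Otherwise $\lambda\ge\theta/2$. In both cases, Lemma 3 provides a variable $\tilde J_i$.

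Let $T=(i,\tilde J_i)$ with $i$ uniform over $\{1,\ldots,n\}$. Put $p_T=\pi_i$ and $q_T=1/\tilde J_i-1$. These powers satisfy the hypotheses of Lemma 4, and (15) and (20) give
$$v_n\le\mathbb E\big[(1+q_T)^{-2}\big]. \tag{26}$$

For User 3, Fano's inequality under $\mathcal H=0$ yields
$$\begin{aligned}(1-P_{e,0})\log\mathsf M_3-\log2&\le h(\mathbf A_{\sigma^2})-\frac n2\log(2\pi e\sigma^2)\\&\overset{(a)}{=}h(\mathbf A_1)-\frac n2\log(2\pi e\sigma^2)-\frac12\sum_{i=1}^n\int_0^\lambda J_i(s)\,ds\\&\overset{(b)}{\le}\frac12\sum_{i=1}^n\Big(\log\frac{1+\pi_i}{\sigma^2}+\mathbb E[\log(1-\lambda\tilde J_i)]\Big)\\&=n\,\mathbb E[\mathsf R(p_T,q_T)].\end{aligned} \tag{27}$$
Step (a) uses the last identity in (2). Step (b) uses the Gaussian maximum-entropy bound and (20).

By Lemma 4, (26), and (27), each $n$ gives a point of $\mathcal K$ whose three coordinates are equal to $\mathsf P$, at least $R_3-o(1)$, and at least $v_n$. Take a convergent subsequence of these points. By Lemma 1, the third coordinate of its limit is at least $(\sum_\ell r_\ell/\theta)^2$. The second coordinate is at least $R_3$, and it is at most $\mathsf C$ by Jensen's inequality. This proves (10). ∎

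## VI. Proofs of Theorems 1 and 3

### A. Proof of Theorem 1

Fix $0<\epsilon<1/2$. Give phase $t$ the length $n_t=\lfloor(1-\epsilon)nP_T(t)\rfloor$, and let all users be silent in the remaining channel uses. Put $\omega_n^2=2\delta_n/(n\,\mathbb E[\chi_T^2])$, so that $n\omega_n^2\to0$ and $n\omega_n\to\infty$. We average over the random codebooks.

*Effect of the pulses.* Consider one channel use in phase $t$, and fixed real numbers $c_\ell$. The density of $\sum_\ell c_\ell X_\ell+N$ relative to that of $N$ has the form $1+\omega_n\Omega_1+\omega_n^2\Omega_2$. Here $\Omega_2$ is a fixed finite combination of exponentials, and
$$\Omega_1(z)=\sum_\ell\rho_{\ell,t}\,\mathbb E\big[e^{c_\ell\Xi_\ell z-c_\ell^2\Xi_\ell^2/2}-1\big].$$
For $v\ge-1$, we have $(1+v)\log(1+v)\le v+v^2/2+|v|^3/2$. Hence
$$\mathbb D\big(P_{\sum_\ell c_\ell X_\ell+N}\,\|\,P_N\big)\le\tfrac12\omega_n^2\,\mathbb E[\Omega_1(N)^2]+O(\omega_n^3). \tag{28}$$
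For $c_\ell=g_\ell$, the generating function of the Hermite polynomials gives $\mathbb E[\Omega_1(N)^2]=\chi_t^2$.

Over a whole phase, the divergence in (28) is $o(1)$. By Pinsker's inequality, deleting a transmitted covert codeword from a received signal changes the probability of an event by $o(1)$, provided that the event involves this codeword only through that signal.

*Reliability.* Choose the common and private rates just below $I(U_t;U_t+V_t+N)$ and $I(V_t;V_t+\sigma N)$, omitting any layer of rate zero. With the covert codewords deleted, Steps 1 and 2 succeed with probability tending to one, by the usual random-coding argument and $\sigma<1$. The same therefore holds under $\mathcal H=1$.

For Step 3, we may thus assume that $\tilde Y=X_1+X_2+V_t+N$. Let $\gamma=n_t\omega_n\rho_{\ell,t}\mathbb E[D_t(\Xi_\ell)]$. Use the threshold $(1-\epsilon)\gamma$ and $\lfloor e^{(1-2\epsilon)\gamma}\rfloor$ messages.

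Delete both transmitted covert codewords. The likelihood ratio of each wrong codeword then has mean one. By Markov's inequality and the union bound, some wrong codeword passes the threshold with probability at most $e^{-\epsilon\gamma}$. Undoing the deletion adds $o(1)$ to the probability of this union.

For the correct codeword, delete only the other user's codeword. The statistic is then a sum of i.i.d. terms, with total mean $\gamma$ and variance $O(n\omega_n)$. The required second moments are finite because
$$0\le-\log\big(\sqrt{2\pi}\,\Gamma_t(y)\big)\le\tfrac12\mathbb E[(y-V_t)^2]$$
and $\mathbb E[V_t^4]<\infty$. By Chebyshev's inequality, the correct codeword passes with probability tending to one.

*Covertness.* In phase $t$, let $\hat Q$ be the density of the warden's observation after User 3's signal has been subtracted. Let $Q$ be its average over the codebooks, and $Q_0$ the noise density. Then
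$$\mathbb E[\mathbb D(\hat Q\|Q_0)]=\mathbb D(Q\|Q_0)+\mathbb E[\mathbb D(\hat Q\|Q)]\le\mathbb D(Q\|Q_0)+\mathbb E\Big[\int\hat Q^2/Q\Big]-1 .$$

Expand $\hat Q^2$ as an average over pairs of index tuples. A pair that differs in every user's index contributes exactly one. The other pairs form a fraction at most $\sum_\ell1/\mathsf K_{\ell,t}$, where $\mathsf K_{\ell,t}$ is the key size in this phase.

By the Cauchy–Schwarz inequality, each of these other pairs contributes at most as much as a pair of equal tuples. That contribution is at most $(1+O(\omega_n))^{n_t}$. Indeed, the one-letter marginal of $Q$ is at least $1-O(\omega_n)$ times that of $Q_0$, and $\mathbb E[e^{(g_1X_1+g_2X_2)^2}]=1+O(\omega_n)$.

Keys of $O(n\omega_n+\log n)$ nats therefore make $\mathbb E[\mathbb D(\hat Q\|Q)]\le1/n=o(\delta_n)$. The phases are independent, so by (28) the expected total divergence is at most $(1-\epsilon+o(1))\delta_n$.

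*Choice of a code.* By the law of large numbers, User 3 violates its power constraint with vanishing probability. We replace the offending codewords by zero and count them as errors, which does not affect (4). By Markov's inequality, a random code satisfies (4) with probability at least $\epsilon-o(1)$, and it has vanishing error probabilities with probability $1-o(1)$. Some code therefore does both. Letting $\epsilon\to0$ proves the theorem. ∎

### B. Proof of Theorem 3

Fix phases that attain $\mathsf F(R_3)$, and write $J_t=1/(1+q_t)$. Since $R_3>\mathsf C_0$, some phase of positive probability has positive private power. Call it phase 1. In particular, $\mathsf F(R_3)<1$.

*Part (a).* We skew the private layer and the pulses. Third-order perturbations were used for the ordinary interference channel in [13], [14]. Here the two covert users choose skews that cancel at the warden but not at their receiver.

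Let $\xi$ be the zero-mean variable with values $(1\pm\sqrt5)/2$. Since $\xi^2=\xi+1$, we have $\mathbb E[\xi^2]=\mathbb E[\xi^3]=1$. For small $\zeta\ne0$, take
$$\Xi_1=\frac{\zeta\xi}{g_1},\qquad \Xi_2=-\frac{\zeta\xi}{g_2},\qquad \rho_{1,t}=\rho_{2,t}=\frac{J_t}{2\zeta^2}.$$
All odd terms in (7) vanish, so
$$\chi_t^2=J_t^2/2+O(\zeta^4). \tag{29}$$

Put $\epsilon=\zeta^2$. Let $V_1$ be $\mathcal N(0,q_1)$ with probability $1-\epsilon$, and $\sqrt{q_1/2}\,(\xi+N')$ with probability $\epsilon$. All other layers remain Gaussian.

The variable $V_1$ still has mean zero and variance $q_1$. Its density relative to $\mathcal N(0,q_1)$ is $1+O(\epsilon)$ uniformly, so its divergence from that law is $O(\epsilon^2)$. Adding independent Gaussian variables does not increase this divergence. All entropies in User 3's rate are therefore within $O(\epsilon^2)$ of their Gaussian values, and this rate is at least $R_3-O(\zeta^4)$.

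Write $\Gamma_1=\varphi\cdot(1+\epsilon\Omega)$, where $\varphi$ is the $\mathcal N(0,1/J_1)$ density. The function $\Omega$ and each of its derivatives are bounded. The moments of $\varphi\,\Omega$ of orders $0,1,2$ vanish, and its third moment is $(q_1/2)^{3/2}$. Integration by parts gives
$$\int\varphi\,\Omega''=0,\qquad \int\varphi\,\Omega'''=c,\qquad\text{where } c=J_1^3(q_1/2)^{3/2}>0 .$$

With $\Upsilon=\log(1+\epsilon\Omega)$ and $A=V_1+N$, we have
$$D_1(x)=\tfrac12J_1x^2-\mathbb E[\Upsilon(A+x)-\Upsilon(A)].$$
Moreover, $\mathbb E[\Upsilon''(A)]=O(\epsilon^2)$, $\mathbb E[\Upsilon'''(A)]=c\epsilon+O(\epsilon^2)$, and $\sup|\Upsilon''''|=O(\epsilon)$. The pulses have mean zero, so Taylor's formula gives
$$\mathbb E[D_1(\Xi_\ell)]=\frac{J_1}2\,\mathbb E[\Xi_\ell^2]-\frac{c\epsilon}6\,\mathbb E[\Xi_\ell^3]+O(\zeta^6).$$
Consequently,
$$\sum_\ell g_\ell^2\rho_{\ell,1}\mathbb E[D_1(\Xi_\ell)]=\frac{J_1^2}{2}+\frac{cJ_1}{12}\Big(\frac1{g_2}-\frac1{g_1}\Big)\zeta^3+O(\zeta^4). \tag{30}$$
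In every other phase, the corresponding sum equals $J_t^2/2$.

Choose the sign of $\zeta$ so that the cubic term in (30) is positive. Since $R_3<\mathsf C$, we can restore User 3's rate by adding a Gaussian phase with $p=q=\mathsf P$ and probability $O(\zeta^4)$. Theorem 1, (29), and (30) then give
$$\sum_\ell g_\ell^2r_\ell=\sqrt{\mathsf F(R_3)}+c'|\zeta|^3+O(\zeta^4)$$
for some $c'>0$. For small $\zeta$, this violates (10).

*Part (b).* Use one phase with $U=0$. By truncating a Gaussian variable, choose a bounded zero-mean $V$ with $\mathbb E[V^2]\le\mathsf P$ and $I(V;V+\sigma N)\ge R_3$. If $|V|\le c$, then $-\log\Gamma(y)\ge\frac12\max\{|y|-c,0\}^2$. Hence $D(x)\ge(1-o(1))x^2/2$ as $|x|\to\infty$.

Since $\mathsf F(R_3)<1$, we can fix $x$ with $(D(x)+D(-x))/x^2>\sqrt{\mathsf F(R_3)}$. Take $\Xi_1=\pm x$ with equal probabilities and $\rho_1=1$. Then $\chi^2=\cosh(g_1^2x^2)-1$, and Theorem 1 gives $g_1^2r_1\to(D(x)+D(-x))/x^2$ as $g_1\to0$. For small $|g_1|$, this violates (10). ∎

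## VII. Summary and Discussion

We determined the capacity region of a weak Gaussian interference channel with one covert and one non-covert user, when $g_1^2\ge1$ and (12) holds. The model has unrestricted keys, a vanishing divergence, and a warden that knows the non-covert message. Under these conditions, no non-covert code serves the covert user better than multiplexed Gaussian superposition codes. The covertness constraint makes the converse possible: it limits the gain from non-Gaussian interference to the terms $a_i$, and Lemma 2 charges these terms to the non-covert rate.

The Gaussian scheme ceases to be optimal when the warden is sufficiently weak, or when two covert users have unequal gain ratios. We have not determined the capacity region in these cases, or in the others outside Theorem 2. The tradeoff under a key-rate constraint, studied for multiple access in [1], also remains open for this channel.
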